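\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\PEACE}{\mathbb{PEACE}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cs}{\mathsf{c}}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[The Least Variational Causal Effect]{The Least Variational Causal Effect Compatible with Interventional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

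\begin{abstract}
Let $\X$ be an $n$-dimensional treatment and $\Y=g(\X,U)$ an $m$-dimensional outcome, where $U$ is unobserved. Experiments determine the law $\mu_x$ of $g(x,U)$ for each $x$, but they do not determine $g$. In this paper, we study the least value, given these laws, of the Probabilistic Easy Variational Causal Effect (PEACE), that is, of the expected total variation of $g(\cdot,U)$. If $n=1$ or $m=1$, this value is finite whenever $x\mapsto\mu_x$ is Lipschitz in the Wasserstein distance $W_1$. We show that for $n,m\ge2$ it can be infinite, even if the laws also have smooth densities between $1/2$ and $3/2$. Further, we determine the exponent of the blow-up. With $N$ levels for each treatment, the worst case over $W_p$-Lipschitz families is $(\log N)^{1+o(1)}$ for $p=1$, and $(\log N)^{1/2+o(1)}$ for every $1<p\le\infty$. Finally, we give two conditions under which a model with finite PEACE exists.
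\end{abstract}

\maketitle

\section{Introduction}

An experiment shows how a population responds to a treatment, whereas a structural causal model describes how each individual responds. Faghihi and Saki \cite{FS} proposed to measure the second kind of response by total variation. Let $\Y=g(\X,U)$, where $\X$ has density $f$ on $\Omega\subseteq\R^n$ and is independent of $U$. For smooth $g$, their Probabilistic Easy Variational Causal Effect of degree $d$ is
\[
\PEACE_d(g)=4^d\,\E\int_\Omega|\nabla_xg(x,U)|\,f(x)^{2d}\dd x .
\]
They consider one outcome at a time. We allow $\Y\in\R^m$, which up to a constant factor amounts to adding the PEACEs of $m$ outcomes in the same model.

In \cite{FS}, PEACE is shown to be identifiable when $g$ is additively separable in $x$ and $U$. In general, even an ideal experiment gives only the laws $\mu_x$ of the potential outcomes $g(x,U)$. Unless the outcome is deterministic, these laws give no upper bound for PEACE, so what can be learned is its \emph{least} possible value. The basic question is whether this value is governed by the speed at which $\mu_x$ moves. In other words, can a population that responds gently to a treatment always be made of individuals who, on average, respond gently?

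For two treatment values, an optimal transport coupling gives a positive answer. For more treatment values and a multivariate outcome, the optimal couplings of different pairs are in general incompatible, which is a known difficulty for counterfactual models \cite{BBH,DG}. Our question is how much has to be lost to make them compatible.

The same question arises in analysis as the problem of superposition. For $n=1$, nothing is lost \cite{ALS,AGS}. Brenier \cite{Br2} asked whether this remains true for the Dirichlet energy when $n\ge2$, and Lavenant \cite{La1,La2} showed that it does not. His example is the two-valued complex square root. It has a selection of bounded variation, so it does not decide the problem for total variation. Schioppa \cite{Sc} iterated such double covers to construct a normal current with purely $2$-unrectifiable support. In another direction, Li and Anantharam \cite{LA} proved that any $k$ laws can be coupled so that each pair is within a factor $O(\log k)$ of its $W_1$ distance. No constant factor works for all laws on the plane at once, by the nonembeddability theorem of \cite{NS}, whose sharp form was recently obtained in \cite{GO,GORY}. Those lower bounds concern the collection of all laws on a grid, and not a family with a fixed number of parameters.

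In this paper, we show that two treatments and two outcomes already give a negative answer. In Theorem \ref{smooth}, we construct a $W_1$-Lipschitz family of smooth, nearly uniform densities for which every model has infinite PEACE. Then we measure the loss. Let $\Gamma_p(N)$ be the worst value of the least PEACE on a grid with $N$ levels for each treatment, over all families that are $1$-Lipschitz in $W_p$. In Theorem \ref{main}, we show for all $n,m\ge2$ and $\varepsilon>0$ that
\begin{align*}
c\,\frac{\log N}{\log\log N}&\le\Gamma_1(N)\le C\log N,\\
c\sqrt{\log N}&\le\Gamma_p(N)\le C_{p,\varepsilon}(\log N)^{1/2+\varepsilon},\qquad 1<p\le\infty .
\end{align*}
Thus, the exponent drops from $1$ to $1/2$ as soon as $p>1$. The upper bound for $p=1$ also follows from \cite{LA}, and the lower bound for $p>1$ is a quantitative form of Schioppa's construction. The other two bounds, together with Theorem \ref{smooth}, are the main contributions.

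The paper is organized as follows. Section \ref{prelim} contains the definitions and the standard results that we use. In Section \ref{ident}, we describe what the data say about PEACE, and we treat a single treatment or a single outcome. Section \ref{infinite} is devoted to families that force an infinite PEACE, and to conditions that exclude them. In Section \ref{discrete}, we state the main theorem and explain its idea. Section \ref{examples} contains examples, and Section \ref{conclusion} is the conclusion. All proofs are given in Appendices \ref{appA}--\ref{appD}.

\section{Preliminaries}\label{prelim}

\subsection*{Some Notations}
Throughout, $\Omega=(0,1)^n$, and $|\cdot|$ is the Euclidean norm of a vector or a matrix, or the Lebesgue measure of a set. Positive constants $c$ and $C$ may change from line to line. They depend only on $n$ and $m$ unless we say otherwise.

\subsection*{Families of Laws}
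For $1\le p\le\infty$, the distance $W_p(\mu,\mu')$ is the least value of $\|Y-Y'\|_{L^p}$ over all couplings $Y\sim\mu$, $Y'\sim\mu'$. We denote by $\Cl_p$ the set of families $\mu=(\mu_x)_{x\in\overline\Omega}$ of probability measures on $\R^m$, with finite first moments, such that
\[
W_p(\mu_x,\mu_{x'})\le|x-x'|\qquad\text{for all }x,x' .
\]
These sets decrease as $p$ increases.

\subsection*{Models and PEACE}
A \emph{model} for $\mu$ is a random element $U$ together with a measurable function $g$ such that $g(x,U)\sim\mu_x$ for almost every $x$. For $u\in L^1(\Omega,\R^m)$ and a positive continuous weight $w$ on $\overline\Omega$, put
\[
\TV_w(u)=\sup\Big\{\int_\Omega u\cdot\dv\varphi\dd x:\ \varphi\in C^1_c(\Omega,\R^{m\times n}),\ |\varphi|\le w\Big\}=\int_\Omega w\dd|Du| ,
\]
and $\TV=\TV_1$. We assume that $f$ is positive and continuous on $\overline\Omega$, and following \cite{FS} we set $\PEACE_d(g)=4^d\,\E\,\TV_{f^{2d}}(g(\cdot,U))$. Define
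\[
\V(\mu)=\inf\{\E\,\TV(g(\cdot,U)):\ g\text{ is a model for }\mu\}.
\]
The least PEACE of degree $d$ lies between $4^d(\min f)^{2d}\V(\mu)$ and $4^d(\max f)^{2d}\V(\mu)$. Hence, it is enough to study $\V$.

\subsection*{Grids}
Let $G_N=\{0,\frac1N,\dots,\frac{N-1}N\}^n$. An \emph{edge} is a pair of points of $G_N$ at distance $1/N$. We define\footnote{The discrete formula of \cite{FS} averages the differences over parallel edges before taking a norm. We keep the edges separate, so that only constant functions have zero variation.}
\[
\TV^N(Y)=N^{1-n}\sum_{\text{edges }\{x,x'\}}|Y(x)-Y(x')|,\qquad \V_N(\mu)=\inf\E\,\TV^N(Y),
\]
where the infimum is over all couplings $Y(x)\sim\mu_x$, $x\in G_N$. Note that $\TV^N(Y)$ is the total variation of the function equal to $Y(x)$ on $x+[0,1/N)^n$.

\begin{Lemma}\label{compare}
Let $u$ be a jointly measurable random function on $\Omega$ with $\E\int_\Omega|u|<\infty$.
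\begin{enumerate}
\item If $\E|u(x)-u(x')|\le a|x-x'|$ for all $x,x'$, then $\E\,\TV(u)\le na$.
\item If $\mu\in\Cl_1$ and $W_1(\operatorname{Law}u(x),\mu_x)\le a/N$ for almost every $x$, then $\V_N(\mu)\le C(\E\,\TV(u)+a+1)$. In particular, $\V_N(\mu)\le C(\V(\mu)+1)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\subsection*{Standard Results}
Besides the gluing of couplings, the coarea formula, Doob's inequality and Brenier's theorem \cite{Br1}, we use the following facts.

\emph{Lipschitz truncation} \cite[Theorem 5.34]{AFP}. If $\TV(u)<\infty$ and $\Lambda>0$, there is a $\Lambda$-Lipschitz function $v$ on $\Omega$ with $|\{u\ne v\}|\le C\,\TV(u)/\Lambda$. Since $\nabla v=\nabla u$ almost everywhere on $\{u=v\}$, we also have $\int_\Omega|\nabla v|\le C\,\TV(u)$.

\emph{Flows} \cite[Proposition 8.1.8]{AGS}. Let a weakly continuous curve of probability measures solve $\partial_s\nu_s+\dv(v_s\nu_s)=0$ for $s\in[0,1]$, where $v$ is locally Lipschitz and $\iint|v_s|\dd\nu_s\dd s<\infty$. Then the flow of $v$ is defined $\nu_0$-almost everywhere, and it carries $\nu_0$ to $\nu_s$.

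\emph{Burkholder's inequality} \cite{Bu}. For $1<p<\infty$, a finite martingale with increments $\Delta_k$ and final value $M$ satisfies $\|(\sum_k|\Delta_k|^2)^{1/2}\|_{L^p}\le C_p\|M\|_{L^p}$.

\section{Identifiability Without Separability}\label{ident}

The following proposition explains why we study the least value of PEACE.

\begin{Proposition}\label{ray}
Let $\mu\in\Cl_1$, and assume that some $\mu_x$ is not a point mass. If $\V(\mu)<\infty$, then the finite values of $\PEACE_d$ over the models for $\mu$ form an unbounded interval.
\end{Proposition}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

Next, we record the cases in which there is no difficulty. The first part uses the coarea argument familiar from convex relaxation in imaging \cite{PCBC}, and the case $n=1$ is due to \cite{ALS}.

\begin{Proposition}\label{scalar}
Let $\mu\in\Cl_1$.
\begin{enumerate}
\item If $m=1$ and $F_y(x)=\mu_x((-\infty,y])$, then the least value of $\PEACE_d$ is
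\[
4^d\int_\R\TV_{f^{2d}}(F_y)\dd y .
\]
It is attained by $g(x,U)=\inf\{y:F_y(x)\ge U\}$, with $U$ uniform on $(0,1)$.
\item If $m=1$ or $n=1$, then $\V(\mu)\le n$ and $\V_N(\mu)\le n$ for all $N$.
\end{enumerate}
\end{Proposition}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\section{Data That Force an Infinite PEACE}\label{infinite}

In this section, we show that Proposition \ref{scalar}(2) fails in all the remaining dimensions. In the first example, every law has the same support, so the obstruction does not come from the geometry of the supports.

\begin{Theorem}\label{smooth}
Let $n,m\ge2$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\to0$. There is a family $\mu\in\Cl_1$ with densities $\rho(x,\cdot)$ on $[0,1]^m$ such that:
\begin{enumerate}
\item $1/2\le\rho\le3/2$, and every partial derivative of $\rho$ in $y$ exists and is bounded;
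\item $|\rho(x,y)-\rho(x',y)|\le\omega(|x-x'|)$ for all $x\ne x'$ and all $y$;
\item $\V(\mu)=\infty$. Hence, every model for $\mu$ has infinite PEACE of every degree.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

In the second example, the individuals under any two treatments $x$ and $x'$ can be matched so that no outcome changes by more than $|x-x'|$.

\begin{Theorem}\label{bounded}
Let $n,m\ge2$. There is a family $\mu\in\Cl_\infty$, supported in a fixed bounded set, with $\V(\mu)=\infty$.
\end{Theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The next proposition shows that the condition on $\omega$ in Theorem \ref{smooth} is sharp, and that the two examples cannot be combined into one. In the second case, the model is given by the vector quantiles of \cite{CCG}.

\begin{Proposition}\label{finite}
Assume that the laws $\mu_x$ have densities $\rho(x,\cdot)\le M$ on $[0,1]^m$. Then $\V(\mu)\le CM$ in each of the following cases:
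\begin{enumerate}
\item $\|\rho(x,\cdot)-\rho(x',\cdot)\|_{L^1}\le M|x-x'|$ for all $x,x'$;
\item $\mu\in\Cl_\infty$.
\end{enumerate}
\end{Proposition}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\section{The Least PEACE in the Discrete Case}\label{discrete}

Define $\Gamma_p(N)=\sup_{\mu\in\Cl_p}\V_N(\mu)$. If all edges could be coupled optimally at the same time, we would have $\Gamma_p(N)\le n$. The following is our main result.

\begin{Theorem}\label{main}
Let $n,m\ge2$. For all sufficiently large $N$, we have the following bounds.
\begin{enumerate}
\item $c\,\dfrac{\log N}{\log\log N}\le\Gamma_1(N)\le C\log N$.
\item $c\sqrt{\log N}\le\Gamma_p(N)\le C_{p,\varepsilon}(\log N)^{1/2+\varepsilon}$ for every $1<p\le\infty$ and $\varepsilon>0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{appA} for (1), Appendix \ref{appB} for the lower bound in (2), and Appendix \ref{appC} for the upper bound in (2).
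\end{proof}

Now, we explain the two exponents informally. The change of $\mu_x$ with $x$ is described by a flux of probability in the outcome space. Viewed at finer and finer resolutions, this flux is a martingale with about $\log N$ steps. The Wasserstein distance pays only for the final value of the martingale, but a model may have to pay for each increment separately. A martingale with $K$ steps that is bounded in $L^1$ can have increments of total size $K$, as Riesz products do. If it is bounded in $L^p$ with $p>1$, the total size is $O(\sqrt K)$. The proofs show that both alternatives can be forced on every model, and that in the second case a model can be built at nearly this price.

\begin{Corollary}\label{pairs}
For every large $k$, there are $k$ laws on the unit square, with smooth densities between $1/2$ and $3/2$, that have the following property. If a coupling $(Y_i)$ of these laws satisfies $\E|Y_i-Y_j|\le r\,W_1(\operatorname{Law}Y_i,\operatorname{Law}Y_j)$ for all $i,j$, then $r\ge c\log k/\log\log k$.
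\end{Corollary}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Hence, the bound $O(\log k)$ of \cite{LA}, which holds in every Polish metric space, is optimal up to a factor $\log\log k$ already for such densities in the plane.

\section{Some Examples}\label{examples}

\subsection*{Separable Models}
Let $g(x,U)=g_1(x)+g_2(U)$. Every model for the same laws has mean $g_1$, up to an additive constant. Since $\TV_w$ is a supremum of linear functionals, every such model has PEACE at least $4^d\,\TV_{f^{2d}}(g_1)=\PEACE_d(g)$. Therefore, the value identified in \cite{FS} under separability is exactly the least PEACE.

\subsection*{A Response with Constant Mean}
Let $n=m=1$ and $\mu_x=\mathrm N(0,(1+x)^2)$. The mean response has no variation. However, the quantile model is $(1+x)U$ with $U$ standard normal, so Proposition \ref{scalar} gives $\V(\mu)=\sqrt{2/\pi}$.

\subsection*{Two Treatments and Two Outcomes}
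The last example of \cite{FS} involves sodium intake, age, blood pressure and proteinuria. In such a problem, one might estimate the least PEACE of the first two variables on each of the other two, and then add the results. This gives a valid lower bound for the sum of the two PEACEs, but in general the bound can be arbitrarily far from sharp. Indeed, for the family of Theorem \ref{smooth} with $n=m=2$, each outcome alone has $\V\le2$ by Proposition \ref{scalar}. Nevertheless, no model of the joint data gives both outcomes a finite PEACE.

\section{Conclusion}\label{conclusion}

In this paper, we studied what interventional data determine about PEACE without separability. With one treatment or one outcome, the least PEACE is controlled by the Wasserstein speed of the interventional laws. With at least two of each, it is not, and it can be infinite for very regular data. On a grid, the worst loss is a power of $\log N$, with exponent $1$ for $W_1$ and $1/2$ for all the other Wasserstein distances. We have determined these exponents, but not the exact orders: the factors $\log\log N$ and $(\log N)^\varepsilon$ in Theorem \ref{main} remain open.

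\appendix

\section{Proofs of Theorem \ref{smooth} and Theorem \ref{main}(1)}\label{appA}

The notation introduced in each appendix is local to it. For all lower bounds, here and in Appendix \ref{appB}, we may assume that $n=m=2$. In higher dimensions, we let the family be independent of $x_3,\dots,x_n$, and we add independent uniform outcomes $y_3,\dots,y_m$. The total variation, continuous or discrete, is at least the average of the total variations of $(y_1,y_2)$ over the two-dimensional slices.

We construct a family whose flux is close to a Riesz product, in the spirit of the laminate counterexamples to $L^1$ estimates \cite{CFM}. Then we construct a test function that separates this family from all functions of small variation.

\begin{Lemma}\label{digits}
Let $L\ge2$ be an integer, and let $F_0,\dots,F_K\ge0$ be $1$-periodic $M$-Lipschitz functions with means $\overline F_j$. Let $a_j\ge0$ be integers with $a_{j+1}\ge a_j+4$. Then, for all real $t_j$,
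\[
\prod_j(\overline F_j-ML^{-4})_+\le\int_0^1\prod_jF_j(L^{a_j}t+t_j)\dd t\le\prod_j(\overline F_j+ML^{-4}).
\]
\end{Lemma}
\begin{proof}
Replace $F_j(\cdot+t_j)$ by its infimum or supremum on each interval $L^{-4}[i,i+1)$. The resulting factors depend on disjoint blocks of digits of $t$ in base $L$, so they are independent.
\end{proof}

\subsection*{The Family}
Fix smooth $1$-periodic functions $\chi$ and $h$ such that $0\le\chi\le1$, $\chi$ has mean $1/2$, $h\ge0$ has mean $1$, and $\chi h=h$. Let $H$ and $E$ be periodic primitives of $h-1$ and $2\chi-1$. Put $\cs(t)=\cos2\pi t$ and $\sn(t)=(2\pi)^{-1}\sin2\pi t$. Fix $\kappa\in C_c^\infty(0,1)$ with $\kappa\ge0$ and $\int\kappa=1$.

Let $K\ge2$ be an integer, $L=K^2$ and $T\ge1$. The constants below depend on neither $K$ nor $T$. For $k\ge1$, define
\[
\alpha_k=L^{4k+3}(Tx_1+y_1),\qquad\beta_k=L^{4k}(TL^2x_2+y_2),
\]
\[
R_0=\kappa(y_1)\kappa(y_2),\qquad S_k=R_{k-1}h(\beta_k),\qquad R_k=S_k\,(1+\cs(\alpha_k)).
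\]
Write $\|F\|=\sup_x\int_{[0,1]^2}|F(x,y)|\dd y$. We apply Lemma \ref{digits} in $y_1$ and in $y_2$, after using the product rule where needed. For $k\le K$, this gives
\begin{equation}\label{A1}
\begin{gathered}
\|R_k\|\le C,\qquad\|\nabla_yR_{k-1}\|\le CL^{4k-1},\\
\|\partial_{x_1}S_k\|\le CTL^{4k-1},\qquad\|\partial_{x_2}S_k\|\le CTL^{4k+2}.
\end{gathered}
\end{equation}
Now, set
\[
w=\sum_{k=1}^K\frac{S_k\,\sn(\alpha_k)}{TL^{4k+3}},\qquad b=\sum_{k=1}^K\frac{R_{k-1}H(\beta_k)}{L^{4k}},\qquad\nu=-\partial_{y_1}w,
\]
\[
\sigma_1=(\partial_{x_1}w+\partial_{y_2}b,\ -\partial_{y_1}b),\qquad\sigma_2=(\partial_{x_2}w,\ 0).
\]
As functions of $y$, these are compactly supported in $(0,1)^2$, and $\partial_{x_i}\nu+\dv_y\sigma_i=0$. The leading terms of $\partial_{x_1}w$ and $\partial_{y_2}b$ are $\sum_k(R_k-S_k)$ and $\sum_k(S_k-R_{k-1})$, and their sum telescopes. By \eqref{A1} and $K/L=1/K$,
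\begin{equation}\label{A2}
\|\sigma_1-(R_K-R_0,0)\|\le C/K,\qquad\|\sigma_2\|\le C/K .
\end{equation}
Hence, $\|\sigma_1\|+\|\sigma_2\|\le C_1$ for a constant $C_1\ge1$. Also, $|\nu|\le C_0^K/T$ for a constant $C_0\ge1$. For $T\ge2C_0^K$, the functions $\rho=1+\nu/C_1$ are therefore probability densities in $y\in[0,1]^2$, with values in $[1/2,3/2]$. For every $1$-Lipschitz function $F$ of $y$, we have $\partial_{x_i}\int F\nu\dd y=\int\nabla F\cdot\sigma_i\dd y$. By Kantorovich duality, this family belongs to $\Cl_1$.

\subsection*{The Test Function}
Put $\chi_0=\kappa(x_1)\kappa(x_2)$ and $\chi_k=\chi_{k-1}\chi(\beta_k)$. Define
\[
\varphi=\sum_{k=1}^K\frac{\chi_k\,\sn(\alpha_k)}{L^{4k+3}},\qquad\Phi=-\partial_{x_1}\varphi .
\]
Then $\partial_{y_1}\varphi=\sum_k\chi_k\cs(\alpha_k)$, and
\begin{equation}\label{A3}
|\varphi|\le CL^{-7},\quad|\partial_{y_2}\varphi|\le C,\quad|\Phi|\le CKT,\quad|\nabla_y\Phi|\le CTL^{4K+3}.
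\end{equation}

\begin{Lemma}\label{pairing}
On $\Omega\times[0,1]^2$, we have $\iint\Phi=0$ and $\iint\Phi\nu\ge K/2-C$.
\end{Lemma}
\begin{proof}
The first claim holds since $\varphi$ is compactly supported in $x$. Integrating by parts twice, and using \eqref{A2} and $|\nabla_y\varphi|\le CK$, we get
\[
\iint\Phi\nu=\iint\nabla_y\varphi\cdot\sigma_1=\iint\partial_{y_1}\varphi\,(R_K-R_0)+O(1).
\]
The term with $R_0$ is $O(1)$, by one more integration by parts. Since $\chi h=h$, we have $\chi_kR_K=\chi_0R_K$ for $k\le K$. The means of $(1+\cs)^2$ and $1+\cs$ are $3/2$ and $1$. Hence, Lemma \ref{digits} gives, for every $x$,
\[
\int R_K\,\cs(\alpha_k)\dd y=\int R_K(1+\cs(\alpha_k))\dd y-\int R_K\dd y=\frac12+O(KL^{-4}).
\]
It remains to sum over $k$ and to use $\int\chi_0\dd x=1$.
\end{proof}

\begin{Lemma}\label{dual}
For every $u\in L^1(\Omega,\R^2)$, we have $\big|\int_\Omega\Phi(x,u(x))\dd x\big|\le C\,\TV(u)$.
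\end{Lemma}
\begin{proof}
We may assume that $\TV(u)<\infty$. Let $v=(v_1,v_2)$ be the Lipschitz truncation of $u$ with $\Lambda=KT$. By \eqref{A3}, replacing $u$ with $v$ changes the integral by at most $C\,\TV(u)$. Define
\[
\Psi=\sum_{k=1}^K\frac{\chi_k\,\cs(\alpha_k)E(\beta_{k+1})}{TL^{4k+6}} .
\]
Since $\chi_kE'(\beta_{k+1})=2\chi_{k+1}-\chi_k$, we have
\[
\partial_{y_1}\varphi-\partial_{x_2}\Psi=2\sum_{k=1}^K(\chi_k-\chi_{k+1})\,\cs(\alpha_k)+O(KL^{-4}).
\]
The differences $\chi_k-\chi_{k+1}$ are nonnegative, and their sum is at most $\chi_0$. Differentiating $\Psi$ also in $x_1$ and $y_2$, we obtain
\begin{equation}\label{A4}
|\partial_{y_1}\varphi-\partial_{x_2}\Psi|\le C,\qquad|\partial_{x_1}\Psi|\le\frac{CK}{L^3}\le C,\qquad|\partial_{y_2}\Psi|\le\frac{CK}{TL^2}\le\frac C\Lambda .
\end{equation}
The functions $P(x)=\varphi(x,v(x))$ and $Q(x)=\Psi(x,v(x))$ are Lipschitz and compactly supported in $\Omega$. Hence, $\int\partial_1P=0$ and $\int(\partial_2Q\,\partial_1v_1-\partial_1Q\,\partial_2v_1)=0$. We expand these identities by the chain rule and subtract them. The terms with $\partial_{y_1}\Psi$ cancel, and we get
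\begin{align*}
\int\Phi(x,v)\dd x=\int\big[&(\partial_{y_1}\varphi-\partial_{x_2}\Psi)\,\partial_1v_1+\partial_{y_2}\varphi\,\partial_1v_2\\
&+\partial_{x_1}\Psi\,\partial_2v_1-\partial_{y_2}\Psi\,\det\nabla v\big]\dd x,
\end{align*}
where the derivatives of $\varphi$ and $\Psi$ are evaluated at $(x,v(x))$. By \eqref{A3}, \eqref{A4} and $|\det\nabla v|\le\Lambda|\nabla v|$, the absolute value of the right side is at most $C\int|\nabla v|\le C\,\TV(u)$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}(1)}
Let $T=2C_0^K$, where $K$ is the largest integer for which $TL^{4K+3}\le N$. Then $K\ge c\log N/\log\log N$. Consider any coupling $Y$ on $G_N$ of the laws with densities $1+\nu/C_1$, and let $u$ be its piecewise constant extension. The law of $u(x)$ is within $\sqrt2/N$ of $\mu_x$ in $W_1$. By Lemmas \ref{pairing} and \ref{dual}, and the last bound in \eqref{A3},
\[
C\,\E\,\TV^N(Y)\ge\E\int\Phi(x,u(x))\dd x\ge\frac K{2C_1}-C .
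\]
This proves the lower bound.

For the upper bound, let $n$ and $m$ be arbitrary. For $x\in G_N$, let $x^{(j)}$ be obtained by rounding each coordinate down to a multiple of $2^j/N$. Join each $x\ne0$ to the first $x^{(j)}$ that differs from $x$. This defines a tree, and we glue optimal couplings along it. Then $\E|Y(x)-Y(x^{(j)})|\le C2^j/N$. For $1\le j\le1+\log_2N$, there are at most $nN^n2^{1-j}$ edges whose endpoints are first rounded to the same point at step $j$, and every edge is of this form. Each value of $j$ contributes at most $C$ to $\E\,\TV^N(Y)$. \qed

\subsection*{Proof of Corollary \ref{pairs}}
Use the above family on $G_N$ with $N=\lfloor\sqrt k\rfloor$, repeating a law if necessary. A coupling with ratio $r$ gives $\V_N(\mu)\le2r$. \qed

\subsection*{Proof of Theorem \ref{smooth}}
Note that $\nu(x,y)=T^{-1}P_K(Tx,y)$, where $P_K$ does not depend on $T$ and is bounded together with each of its derivatives. We choose $K_j$ and then $T_j$ by induction on $j\ge1$, and we write $\nu_j,\varphi_j,\Phi_j$ for the corresponding functions.

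First, take $K_j\ge4^j$ so large that $|\iint\Phi_j\nu_i|=|\iint\varphi_j\,\partial_{x_1}\nu_i|\le1$ for all $i<j$. By \eqref{A3}, this can be done independently of $T_j$. Next, take $T_j$ so large that:
\begin{itemize}
\item $|\iint\Phi_i\nu_j|\le1$ for all $i<j$;
\item $\nu_j$ and its derivatives in $y$ of order at most $j$ are bounded by $1/2$;
\item $|\nu_j(x,y)-\nu_j(x',y)|\le\omega(|x-x'|)$.
\end{itemize}
The last condition can be met because its left side is at most $C(K_j)\min\{|x-x'|,1/T_j\}$, while $\omega$ is nondecreasing and $\omega(t)/t\to\infty$.

Put $\rho=1+C_1^{-1}\sum_j2^{-j}\nu_j$. This is a mixture of families in $\Cl_1$, so it belongs to $\Cl_1$, and it satisfies (1) and (2). For every model $g$ and every $j$, Lemmas \ref{pairing} and \ref{dual} give
\[
C\,\E\,\TV(g(\cdot,U))\ge\iint\Phi_j\rho\ge\frac{2^{-j}K_j}{2C_1}-C .
\]
The right side tends to infinity with $j$. \qed

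\section{Proofs of Theorem \ref{bounded} and the Lower Bound for $p>1$}\label{appB}

As in \cite{Sc}, we add two-valued functions on smaller and smaller squares. Here, a stopping rule keeps the slopes bounded, and we count the jumps that are forced at each scale.

\subsection*{The Family}
Identify the outcome plane with $\mathbb C$. On $Q=(-\frac12,\frac12)^2$, let $\Delta$ be the distance to $\partial Q\cup\{0\}$, let $\vartheta$ be the polar angle, and put
\[
\psi(x)=\Big(|x|^{-1}+\sum_{i=1,2}\big[(\tfrac12+x_i)^{-1}+(\tfrac12-x_i)^{-1}\big]\Big)^{-1}.
\]
Then $\Delta/5\le\psi\le\Delta$, $|\nabla\psi|\le C$ and $|\nabla^2\psi|\le C/\Delta$. Hence, a small multiple $a$ of the two-valued function $\pm\psi e^{\mathrm i\vartheta/2}$ satisfies
\[
c_0\Delta\le|a|\le\Delta,\qquad|\nabla a|\le1,\qquad|\nabla^2a|\le1/\Delta
\]
on each local branch, for some $c_0>0$. One turn around $0$ exchanges the two branches.

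Let $\delta_1\ge\delta_2\ge\dots\ge0$ with $\sum_k\delta_k^2\le1$. Let $B$ be a large fixed integer, and $r_k=B^{-2k}$. The \emph{cells} of level $k$ are the open squares of the lattice $r_k\Z^2$ in $\Omega$. Let $\Sigma_k$ be the union of the lines $x_i\in(r_k/2)\Z$. A cell of level $k\ge1$ is \emph{used} if its distance from $\Sigma_{k-1}$ is at least $Br_k$. For large $B$, at least half of the cells of each level are used. On a used cell of level $k$ with center $o$, put
\[
a_k(x)=\delta_kr_k\,a\Big(\frac{x-o}{r_k}\Big),\qquad\Delta_k(x)=r_k\,\Delta\Big(\frac{x-o}{r_k}\Big).
\]
Elsewhere, put $a_k=0$. Let $J(x)$ be the set of levels at which $x$ lies in a used cell. If $j<i$ belong to $J(x)$, then
\begin{equation}\label{B0}
\Delta_j(x)\ge\operatorname{dist}(x,\Sigma_j)\ge\operatorname{dist}(x,\Sigma_{i-1})\ge Br_i .
\end{equation}
We apply this with $i$ equal to the successor of $j$ in $J(x)$, and we sum geometric series. For large $B$ and $j,k\in J(x)$, we obtain
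\begin{equation}\label{B1}
\sum_{i>j}|a_i(x)|\le\frac{2\delta_j\Delta_j(x)}B\le\frac{|a_j(x)|}2,\qquad r_k\sum_{i<k}|\nabla^2a_i(x)|\le\frac2B\le\frac14 .
\end{equation}
On a used cell of level $k$, the functions $a_i$ with $i<k$ have smooth branches. Given such branches, write $M_j=\sum_{i\le j}\nabla a_i$. By \eqref{B1}, $M_{k-1}$ varies by at most $1/2$ on this cell.

A \emph{label} $\lambda$ at $x$ is a choice of a value of $a_k(x)$ for each $k\in J(x)$. For $k\in J(x)$, it determines the branches of $a_i$, $i<k$, on the cell of level $k$ containing $x$. We say that level $k$ \emph{passes} if $|M_{k-1}|\le3$ at the center of that cell. Let $y(x,\lambda)$ be the sum of the chosen values $a_k(x)$ over the levels $k\in J(x)$ that precede the first level that does not pass. Let $\mu_x$ be the law of $y(x,\lambda)$ when the choices are independent and uniform.

Along a segment, choose a continuous branch of every $a_k$. This \emph{continues} a label from one endpoint to the other. Whether $a_k$ is included in $y$ does not change while the segment stays in a cell of level $k$, and $a_k$ vanishes on the boundary of that cell. Thus, every partial sum of $y$ is continuous and piecewise smooth along the segment. Its slope is at most $|M_k|\le3+\frac12+1$, where $k$ is the last included level. So $y$ is $5$-Lipschitz under continuation. Multiplying the branches by independent uniform signs, we obtain
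\[
W_\infty(\mu_x,\mu_{x'})\le5|x-x'| .
\]

\begin{Lemma}\label{jumps}
There is a constant $C_2$ such that $\V_N(\mu)\ge c\sum\delta_k$, where the sum is over all $k$ with $N\delta_kr_k\ge C_2$.
\end{Lemma}
\begin{proof}
Let $Y$ be a coupling on $G_N$. After enlarging the probability space, we can write $Y(x)=y(x,\lambda(x))$, where each $\lambda(x)$ is a uniform label.

Fix $k$ as in the statement, and a used cell of level $k$. Call a label in this cell \emph{good} if all its levels up to $k$ pass. This property is preserved by continuation inside the cell. At a fixed point, $(M_j)_{j<k}$ is a martingale with $\E|M_j|^2\le1$. By Doob's inequality, $\max_{j<k}|M_j|\le2$ with probability at least $3/4$, and on this event the label is good.

Consider the grid squares centered at the grid point nearest to the center of the cell, with half-side between $r_k/8$ and $r_k/4$. If $C_2$ is large, their boundaries give at least $Nr_k/10$ disjoint cycles. Each of them surrounds the center, and $\Delta_k\ge r_k/10$ on it. Let $x$ lie on such a cycle, let $\lambda$ be good at $x$, and assume that $\lambda'$ first differs from $\lambda$ at a level $j\le k$. Then both labels pass at all levels up to $j$. By \eqref{B0} and \eqref{B1},
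\begin{equation}\label{B2}
|y(x,\lambda)-y(x,\lambda')|\ge2|a_j(x)|-2\sum_{i>j}|a_i(x)|\ge|a_j(x)|\ge\frac{c_0\delta_kr_k}{10}.
\end{equation}

Fix a starting vertex on the cycle, and assume that its label is good. Continuation around the cycle changes the sign of $a_k$. Hence, there is a first edge $(x,x')$ at which $\lambda(x')$ differs, at some level at most $k$, from the continuation of $\lambda(x)$. This continuation is good. By \eqref{B2}, for large $C_2$,
\[
|Y(x)-Y(x')|\ge\frac{c_0\delta_kr_k}{10}-\frac5N\ge\frac{c_0\delta_kr_k}{20}.
\]
We charge this edge with $\delta_kr_k$. An edge is charged at most once at each level, and the charges decrease geometrically in $k$. So its total charge is at most $(40/c_0)|Y(x)-Y(x')|$. On the other hand, the expected sum of all charges at level $k$ is at least
\[
\frac1{2r_k^2}\cdot\frac{Nr_k}{10}\cdot\frac34\cdot\delta_kr_k=\frac{3N\delta_k}{80}.
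\]
Summing over $k$ and dividing by $N$ proves the lemma.
\end{proof}

\subsection*{Completion of the Proofs}
After dividing the outcomes by $5$, the family belongs to $\Cl_\infty$, and hence to every $\Cl_p$. For the lower bound in Theorem \ref{main}(2), take $K=\lfloor c\log N\rfloor$ with $c$ small, $\delta_k=K^{-1/2}$ for $k\le K$, and $\delta_k=0$ otherwise. Lemma \ref{jumps} gives $\V_N(\mu)\ge c\sqrt{\log N}$. For Theorem \ref{bounded}, take $\delta_k=1/(2k)$. Then $\V_N(\mu)\to\infty$, so $\V(\mu)=\infty$ by Lemma \ref{compare}(2). \qed

\section{Proof of the Upper Bound for $p>1$}\label{appC}

We construct couplings of smoothed laws on finer and finer grids. A refinement can enlarge a small error by a fixed factor, which would be harmful over many steps. To avoid this, we also keep track of a concave power of the error, and we show that it contracts.

We need the following lemma of Li and Anantharam \cite[Theorem 6]{LA}. We include a short proof, based on the rounding method of \cite{KT}.

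\begin{Lemma}\label{snow}
Let $0<q<1$. One can assign to every law $\kappa$ on a fixed ball of $\R^l$ a random point $\xi_\kappa\sim\kappa$, on a common probability space and measurably in $\kappa$, so that
\[
\E|\xi_\kappa-\xi_{\kappa'}|^q\le C_{l,q}\,\E|\xi-\xi'|^q
\]
for every coupling $(\xi,\xi')$ of $\kappa$ and $\kappa'$.
\end{Lemma}
\begin{proof}
By scaling, assume that the ball lies in $[0,1)^l$. Subdivide $[0,2)^l-s$ dyadically, where $s$ is uniform on $[0,1)^l$. Give each dyadic cube $Q$ an independent standard exponential variable $T_Q$. Starting from the top, $\kappa$ moves from its current cube to the child $Q'$ that minimizes $T_{Q'}/\kappa(Q')$. The cubes shrink to a point $\xi_\kappa$ with law $\kappa$.

Let $\kappa$ and $\kappa'$ be at the same cube $Q$, with conditional probabilities $(a_i)$ and $(a_i')$ for its children. Both choose child $i$ with probability at least $\min(a_i,a_i')/\sum_j\max(a_j,a_j')$. So they separate with probability at most $\sum_i|a_i-a_i'|$. Further, $\kappa(Q)\sum_i|a_i-a_i'|\le2\sum_{Q'}|\kappa(Q')-\kappa'(Q')|$, where $Q'$ runs over the children. Hence, given $s$, the probability that they first separate at level $j$ is at most four times the probability that $\xi$ and $\xi'$ lie in different cubes of level $j$. Averaging over $s$, we get
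\[
\E|\xi_\kappa-\xi_{\kappa'}|^q\le C\,\E\sum_{j\ge1}2^{-jq}\min\{1,2^j|\xi-\xi'|\}\le C_{l,q}\,\E|\xi-\xi'|^q.\qedhere
\]
\end{proof}

\subsection*{Smoothing}
We may assume that $1<p\le2$, that $0<\varepsilon<1/2$, and that $N$ is large in terms of $p$ and $\varepsilon$. Constants may now depend on $p$ and $\varepsilon$, but not on $N$. Put
\[
q=1-\varepsilon,\quad\ell=\log N,\quad B=\lceil\ell^\varepsilon\rceil,\quad\tau=(\log\ell)^2,\quad\eta=\ell^{-1/(2p-2)},\quad r_k=B^{-k}.
\]
Let $K$ be the least integer with $r_K\le\eta/N$. Then $K+3\le\ell$.

Let $\mu\in\Cl_p$, and let $\nu_x$ be the law of $\eta Y$, where $Y\sim\mu_{\pi(x)}$ and $\pi(x)_i=2\operatorname{dist}(x_i,\Z)$. This family is periodic and $2\eta$-Lipschitz in $W_p$. We regard $\nu=\nu_x\dd x$ as a probability measure on $\mathbb T^n\times\R^m$, where $\mathbb T^n=\R^n/\Z^n$. A smooth compactly supported function $F$ satisfies $|F(x,y')-F(x,y)|\le|\nabla_yF(x,y)||y'-y|+C_F|y'-y|^p$. Taking difference quotients in $x$ and using optimal couplings, we get
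\[
\Big|\int\partial_{x_i}F\dd\nu\Big|\le2\eta\,\|\nabla_yF\|_{L^{p/(p-1)}(\nu)} .
\]
By the Hahn--Banach theorem, there is a field $v$ of $m\times n$ matrices with
\begin{equation}\label{C0}
\partial_{x_i}\nu+\dv_y(ve_i\,\nu)=0\quad(1\le i\le n),\qquad\|v\|_{L^p(\nu)}\le C\eta .
\end{equation}

Let $\phi_k$ be the probability density on $\R^{n+m}$ proportional to $e^{-|\zeta|/r_k}$. Let $Z_{K+2}\sim\nu$, and for $k=K+1,\dots,-1$, let $Z_k$ be $Z_{k+1}$ plus an independent vector with density $\phi_k$. Write $\nu^k$ for the law of $Z_k$, and put $v^k(Z_k)=\E[v(Z_{K+2})\mid Z_k]$. For $k\le K+1$,
\[
\nu^k=\phi_k*\nu^{k+1}>0\qquad\text{and}\qquad v^k\nu^k=\phi_k*(v^{k+1}\nu^{k+1})
\]
are Lipschitz functions that solve the equations in \eqref{C0}. Each $\nu^k(x,\cdot)$ is a probability density, and $\int|v^k|\nu^k(x,y)\dd y$ is bounded in $x$. Given $Z_k=z$, the point $Z_{k+1}$ has the law of $z+\zeta$, where $\zeta$ has density
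\[
\kappa_z(\zeta)=\phi_k(\zeta)\,\nu^{k+1}(z+\zeta)/\nu^k(z).
\]
By the Markov property, $v^k(Z_k)$ is a martingale as $k$ increases.

For $0\le k\le K$, let $A_k(z)$ be the nearest point to $v^{k-1}(z)$ in the unit ball of matrices. Put
\[
b_k(z)=\E\big[\,|v^{k+2}(Z_{k+2})-A_k(z)|\ \big|\ Z_{k-1}=z\big],\qquad\gamma_k=\E\,b_k(Z_{k-1})+e^{-\tau/2}.
\]

\begin{Lemma}\label{slopes}
We have $\gamma_k\le C\eta$ and $\sum_{k=0}^K\gamma_k\le C\eta\sqrt\ell$. Moreover,
\begin{align}
b_k(z')+|A_k(z')-A_k(z)|&\le Cb_k(z)&&\text{if }|z-z'|\le Br_k,\label{C1}\\
\E\big[b_k(Z_i)+|v^j(Z_j)-A_k(Z_i)|\big]&\le C\gamma_k&&\text{if }k\le i\le j\le k+2.\label{C2}
\end{align}
\end{Lemma}
\begin{proof}
We have $\E\,b_k(Z_{k-1})\le2\|v\|_{L^1(\nu)}$ and $\ell e^{-\tau/2}\le\eta$, which gives the first bound. By the Cauchy--Schwarz and Burkholder inequalities, the sum of the $L^1$ norms of the martingale increments is at most $C\eta\sqrt\ell$. Also, $|v^{k-1}-A_k|\le|v^{k-1}|^p$, so the projections contribute at most $C\ell\eta^p=C\eta\sqrt\ell$ to $\sum_k\gamma_k$. This gives the second bound.

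If $z$ moves by at most $Br_k=r_{k-1}$, the conditional law of $Z_k$ given $Z_{k-1}=z$ changes by a factor of at most $e^2$. So does the conditional law of $Z_{k+2}$. Thus,
\[
\E\big[\,|v^{k+2}(Z_{k+2})-A_k(z)|\ \big|\ Z_{k-1}=z'\big]\le e^2b_k(z).
\]
It follows that $|A_k(z')-A_k(z)|\le|v^{k-1}(z')-A_k(z)|\le e^2b_k(z)$, and then $b_k(z')\le2e^2b_k(z)$. This proves \eqref{C1}.

The noise added between $Z_i$ and $Z_{k-1}$ is independent of $(Z_i,Z_j)$, and its length is at most $r_{k-1}$ with probability at least $c$. On this event, by \eqref{C1}, the integrand in \eqref{C2} is at most $Cb_k(Z_{k-1})+|v^j(Z_j)-A_k(Z_{k-1})|$. By Jensen's inequality, the expectation of this expression is at most $C\gamma_k$.
\end{proof}

\subsection*{The Couplings}
Let $\theta$ be uniform on $\mathbb T^n$, and consider the periodic grids $G^k=\theta+r_k\Z^n$. We construct random periodic functions $Y_k$ on $G^k$, for $0\le k\le K$, such that $Y_k(x)$ has conditional density $\nu^k(x,\cdot)$ given $\theta$. In particular, $z=(x,Y_k(x))$ has law $\nu^k$ at each vertex. The \emph{defect} of an edge $e=(x,x+r_ke_i)$ is
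\[
D_k(e)=r_k^{-1}\,\big|Y_k(x+r_ke_i)-Y_k(x)-r_kA_k(z)e_i\big| .
\]
We write $\av\cdot$ for the expectation of the average over the edges in one period. By \eqref{C2}, $\E|A_k(Z_k)|\le C\eta$. The grid $G^0$ has one vertex in each period, so we just sample $Y_0$, and $\av{D_0}\le C\eta$.

Now, assume that $Y_k$ has been constructed, with $k<K$, and write $r=r_k$. Let $\widehat\zeta$ be the nearest point to $\zeta$ in the ball of radius $\tau r$. At each vertex $x$, with $z=(x,y)=(x,Y_k(x))$, we draw $\zeta=(\zeta_x,\zeta_y)$ from $\kappa_z$. We do this by first drawing $\widehat\zeta$ by Lemma \ref{snow}, with fresh randomness shared by all vertices, and then drawing $\zeta$ given $\widehat\zeta$.

The \emph{children} of $x$ are the points $x'\in x+r_{k+1}\{0,\dots,B-1\}^n$. For each child, put $h=x'-x-\zeta_x$, and let $P$ be the path with
\[
P(0)=z+\zeta,\qquad P'(s)=\big(h,\ v^{k+1}(P(s))\,h\big),\qquad0\le s\le1 .
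\]
Define $Y_{k+1}(x')$ by $P(1)=(x',Y_{k+1}(x'))$. The joint density of $(z,\zeta)$ is $\phi_k(\zeta)\nu^{k+1}(z+\zeta)$. Hence, $\zeta$ has density $\phi_k$, and given $(\theta,\zeta)$, the point $y+\zeta_y$ has density $\nu^{k+1}(x+\zeta_x,\cdot)$. By the result on flows, $Y_{k+1}(x')$ has the required law. Moreover,
\begin{equation}\label{C3}
P(s)\text{ has law }\nu^{k+1}\text{ conditionally on }\zeta,\text{ for every }s.
\end{equation}

\subsection*{The Error at a Vertex}
Put $A=A_k(z)$. We compare $Y_{k+1}$ with the affine function
\[
\widetilde Y(x')=y+\widehat\zeta_y+A(x'-x-\widehat\zeta_x),
\]
by means of $\mathcal E(x')=r_{k+1}^{-1}|Y_{k+1}(x')-\widetilde Y(x')|+|A_{k+1}(P(1))-A|$. We claim that
\begin{equation}\label{C4}
\E\,\mathcal E(x')\le CB\tau(\gamma_k+\gamma_{k+1}).
\end{equation}
Let $I=r^{-1}|h|\int_0^1|v^{k+1}-A_k|(P(s))\dd s$. By \eqref{C2}, \eqref{C3} and $\E|h|\le Cr$,
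\[
\E I\le C\gamma_k,\qquad\E\,b_k(z)\le C\gamma_k,\qquad\E|A_{k+1}-A_k|(P(1))\le C(\gamma_k+\gamma_{k+1}).
\]
For the last bound, we compared both matrices with $v^{k+1}$. If $|\zeta|\le\tau r$ and $I\le1$, then $|P(s)-z|\le|\zeta|+2|h|+r\le6\tau r\le Br$. In this case, \eqref{C1} gives
\[
\mathcal E(x')\le BI+CB\tau\,b_k(z)+|A_{k+1}-A_k|(P(1)).
\]
Otherwise, we use only that the matrices $A_k$ and $A_{k+1}$ have norm at most $1$. This gives
\[
\mathcal E(x')\le CB\big(1+I+|\zeta|/r\big)\le CB\big(\tau I+(|\zeta|/r)\,\mathbf 1_{\{|\zeta|>\tau r\}}\big).
\]
The last term in the parentheses has expectation at most $Ce^{-\tau/2}\le C\gamma_k$. This proves \eqref{C4}.

\subsection*{The Error Across an Edge}
Let $e=(x,\bar x)$ with $\bar x=x+re_i$, and mark the objects at $\bar x$ with a bar. Write $D=D_k(e)$, and define
\[
X(e)=2r^{-1}\big|\widehat{\bar\zeta}-\widehat\zeta\big|+2\tau|\bar A-A|\le8\tau .
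\]
We claim that
\begin{equation}\label{C5}
\av{X^q}\le C\tau\big(\av{D_k^q}+B\gamma_k^q\big).
\end{equation}
Condition on $\theta$ and $Y_k$. Put $z_s=z+sr(e_i,Ae_i)$ for $0\le s\le1$, and
\[
t(z)=\E\big[\,|v^{k+2}(Z_{k+2})-A_k(z)|\ \big|\ Z_k=z\big].
\]
By \eqref{C2}, $\E\,t(z)\le C\gamma_k$. The continuity equation gives
\[
(\partial_{x_i}+Ae_i\cdot\nabla_y)\,\nu^{k+1}=-\dv_y\big[\phi_{k+1}*\big((v^{k+2}-A)e_i\,\nu^{k+2}\big)\big].
\]
Since $|\nabla\phi_{k+1}|\le\phi_{k+1}/r_{k+1}$, we have almost everywhere
\[
\big|\partial_s\nu^{k+1}(z_s+\zeta)\big|\le B\,\big[\phi_{k+1}*(|v^{k+2}-A|\,\nu^{k+2})\big](z_s+\zeta).
\]
We multiply by $\phi_k(\zeta)$ and integrate in $\zeta$ and $s$. Since $|z_s-z|\le2r$, the result is at most $e^2B\,t(z)\,\nu^k(z)$. After normalizing, we get $\|\kappa_{z_1}-\kappa_z\|_{L^1}\le2e^2B\,t(z)$.

Next, $|\bar z-z_1|=rD$. The translate of $\kappa_{\bar z}$ by $\bar z-z_1$ is at least $e^{-2D}\kappa_{z_1}$. Therefore, $\kappa_z$ and $\kappa_{\bar z}$ have a coupling in which the two points are at distance $rD$, outside an event of probability at most $\min\{1,2D\}+CB\,t(z)$. The projection $\zeta\mapsto\widehat\zeta$ is $1$-Lipschitz, and its range has diameter $2\tau r$. Thus, Lemma \ref{snow} gives
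\[
\E\big[r^{-q}|\widehat{\bar\zeta}-\widehat\zeta|^q\ \big|\ \theta,Y_k\big]\le C\tau\big(D^q+B\,t(z)\big).
\]
Finally, if $D\le1$, then $|\bar z-z|\le3r$, and $|\bar A-A|\le Cb_k(z)$ by \eqref{C1}. If $D>1$, then $|\bar A-A|\le2D$. We average these bounds, using Jensen's inequality and $\gamma_k\le C\gamma_k^q$. This proves \eqref{C5}.

\subsection*{The Recursion}
Let $e'=(x',\bar x')$ be an edge of $G^{k+1}$ in direction $e_i$. If its endpoints have the same parent, then $\widetilde Y(\bar x')-\widetilde Y(x')=r_{k+1}Ae_i$, and so $D_{k+1}(e')\le\mathcal E(x')+\mathcal E(\bar x')$. Otherwise, their parents form an edge $e=(x,\bar x)$, and
\begin{align*}
\widetilde Y(\bar x')-\widetilde Y(x')-r_{k+1}Ae_i={}&(\bar y-y-rAe_i)+(\widehat{\bar\zeta}_y-\widehat\zeta_y)-A(\widehat{\bar\zeta}_x-\widehat\zeta_x)\\
&+(\bar A-A)(\bar x'-\bar x-\widehat{\bar\zeta}_x).
\end{align*}
In this case,
\[
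D_{k+1}(e')\le B\big(D_k(e)+X(e)\big)+\mathcal E(x')+\mathcal E(\bar x').
\]
The edges of the second kind are a fraction $1/B$ of all edges, and every $e$ corresponds to the same number of them. Put $g_k=\gamma_k^q+\gamma_{k+1}^q$. By \eqref{C4}, \eqref{C5}, the subadditivity of $s\mapsto s^q$, and $X\le8\tau X^q$, we obtain
\begin{align}
\av{D_{k+1}^q}&\le C\tau B^{-\varepsilon}\av{D_k^q}+CB\tau g_k,\label{C6}\\
\av{D_{k+1}}&\le\av{D_k}+C\tau^2\av{D_k^q}+CB\tau^2g_k.\label{C7}
\end{align}
For large $N$, the coefficient $C\tau B^{-\varepsilon}$ is at most $1/2$. By H\"older's inequality and Lemma \ref{slopes}, $\sum_kg_k\le C\ell^\varepsilon(\eta\sqrt\ell)^q$. Since $\av{D_0^q}\le C\eta^q$, summing \eqref{C6} gives $\sum_k\av{D_k^q}\le CB\tau\ell^\varepsilon(\eta\sqrt\ell)^q$. Then summing \eqref{C7} gives
\[
\av{D_K}\le CB\tau^3\ell^\varepsilon(\eta\sqrt\ell)^q\le C\eta\,\ell^{1/2+\varepsilon'},\qquad\varepsilon'=3\varepsilon+\frac\varepsilon{2p-2}.
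\]

Let $u$ be the piecewise constant extension of $Y_K$. Its expected total variation on the torus is at most $n(\av{D_K}+C\eta)$. The total noise in $Z_K$ has expected length at most $Cr_K$, and $\nu_x$ is Lipschitz in $W_1$. Hence, $W_1(\operatorname{Law}u(x),\nu_x)\le Cr_K\le C\eta/N$ for all $x$. Applying Lemma \ref{compare}(2) to $x\mapsto\eta^{-1}u(x/2)$, we get $\V_N(\mu)\le C\ell^{1/2+\varepsilon'}$. Since $\varepsilon'$ can be made arbitrarily small, the proof is complete. \qed

\section{Proofs of Other Results}\label{appD}

\subsection*{Proof of Lemma \ref{compare}}
For (1), the mass of $D_iu$ is at most the lower limit, as $j\to\infty$, of $j\int|u(x+e_i/j)-u(x)|\dd x$. Here and below, we integrate over those $x$ for which both points lie in $\Omega$. Fatou's lemma gives the claim.

For (2), average over $\theta\in[0,1/N)^n$. The mean of $\TV^N(u(\cdot+\theta))$ is
\[
N\sum_i\int|u(x+e_i/N)-u(x)|\dd x\le n\,\TV(u).
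\]
So there is a $\theta$ such that $\E\,\TV^N(u(\cdot+\theta))\le n\,\E\,\TV(u)$, and the law of $u(x+\theta)$ is within $(a+\sqrt n)/N$ of $\mu_x$ for all $x\in G_N$. Gluing an optimal coupling at each vertex corrects the laws, at an additional cost of at most $2n(a+\sqrt n)$. \qed

\subsection*{Proof of Proposition \ref{ray}}
PEACE is affine under mixtures of models, so its finite values form an interval. Let $g$ have finite PEACE. Divide $\Omega$ into cubes of side $1/N$, and use an independent copy of $U$ on each cube. This gives a model $u$ for $\mu$, which has finite PEACE by the trace inequality on each cube. Since $u(x)$ and $u(x+e_1/N)$ are independent,
\[
\E\,\TV(u)\ge N\int\E|u(x+e_1/N)-u(x)|\dd x\ge N\int\inf_{a\in\R^m}\int|y-a|\dd\mu_x(y)\dd x .
\]
The last integrand is continuous in $x$ and is not identically zero. Hence, the right side tends to infinity with $N$. \qed

\subsection*{Proof of Proposition \ref{scalar}}
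Let $m=1$ and $w=f^{2d}$. For any model, the coarea formula and the definition of $\TV_w$ as a supremum give
\[
\E\,\TV_w(g(\cdot,U))=\int\E\,\TV_w(\mathbf 1_{\{g(\cdot,U)\le y\}})\dd y\ge\int\TV_w(F_y)\dd y .
\]
For the quantile model, $\{g(\cdot,U)\le y\}=\{F_y\ge U\}$, so equality holds by the coarea formula for $F_y$. This model also satisfies $\E|g(x,U)-g(x',U)|=W_1(\mu_x,\mu_{x'})$, and (2) follows for $m=1$ by Lemma \ref{compare}(1).

Let $n=1$. Gluing optimal couplings of consecutive laws gives $\V_N(\mu)\le1$. By \cite[Theorem 3.3]{ALS}, a curve of bounded variation in $W_1$ is the family of marginals of a random path whose expected variation equals the variation of the curve. Hence, $\V(\mu)\le1$. \qed

\subsection*{Proof of Proposition \ref{finite}}
Note that $M\ge1$. By Lemma \ref{compare}(1), it is enough to find a coupling with $\E|g(x,U)-g(x',U)|\le CM|x-x'|$. Such a process has a jointly measurable version.

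(1) We use rejection sampling with shared randomness, as in \cite{KT}. Let $U$ be a sequence of independent uniform points $(y_j,t_j)$ of $[0,1]^m\times[0,M]$. Let $g(x,U)$ be the first $y_j$ with $t_j\le\rho(x,y_j)$. The outcomes at $x$ and $x'$ differ with probability at most $\|\rho(x,\cdot)-\rho(x',\cdot)\|_{L^1}$, and they differ by at most $\sqrt m$.

(2) We use the duality gap and the average regularity of convex functions, as in the stability theory of optimal transport \cite{CDM,DM}. Let $U$ be uniform on $Q=[0,1]^m$, and let $g(x,\cdot)$ be the Brenier map from $Q$ to $\mu_x$. By the triangle inequality, we may assume that $0<\delta=|x-x'|\le1/2$. Put $r=2\delta$ and $R=\sqrt m+1$. Write $Y=g(x,U)=\nabla\phi(U)$, where $\phi$ is convex and $R$-Lipschitz on $\R^m$. Define
\[
\psi(y)=\sup_{|u|\le R}\big(u\cdot y-\phi(u)\big),\qquad G(u,y)=\phi(u)+\psi(y)-u\cdot y .
\]
Then $G\ge0$ for $|u|\le R$. Almost surely, $G(U,Y)=0$ and $U=\nabla\psi(Y)$. Define $Y',\phi',\psi',G'$ for $x'$ in the same way.

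For a convex $R$-Lipschitz function $F$, put
\[
o_F(u)=\sup_{|h|\le r}\big(F(u+h)-F(u)-\nabla F(u)\cdot h\big).
\]
By convexity, $o_F$ is at most the sum of the second differences of $F$ with steps $\sqrt m\,re_i$. Integrating these along lines gives $\int_Qo_F\le Cr^2$. Now, we perturb each variable in the inequality $G'\ge0$ at the point $(U,Y)$, by a vector of length $r$. This gives
\begin{equation}\label{D1}
\begin{aligned}
r\,|Y'-Y|&\le G'(U,Y)+o_{\phi'}(U),\\
r\,|\nabla\psi'(Y)-\nabla\psi(Y)|&\le G'(U,Y)+o_{\psi'}(Y).
\end{aligned}
\end{equation}
Since $G(U,Y)=G'(U,Y')=0$, we have
\[
S:=\E\,G'(U,Y)+\E\,G(U,Y')=\int(\psi'-\psi)\dd(\mu_x-\mu_{x'}).
\]
We estimate the last integral with a coupling of $\mu_x$ and $\mu_{x'}$ that moves points by at most $\delta$. By the convexity of $\psi'$, the bound $\rho\le M$, and \eqref{D1},
\[
S\le\delta\,\E|\nabla\psi'(Y)-\nabla\psi(Y)|+\E\,o_\psi(Y)\le S/2+CM\delta^2 .
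\]
Hence, $S\le CM\delta^2$, and the first inequality in \eqref{D1} gives $\E|Y-Y'|\le CM\delta$. \qed

\end{document}
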